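# Too Few Latent Factors: Sharp Limits for Separating Hyperplanes in Gaussian Latent Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies hyperplanes that separate $n$ training points whose $p$-dimensional features are a $K$-dimensional Gaussian mixture observed in noise. Bing and Wegkamp showed that the minimum-norm interpolator, with a corrected intercept, can be minimax optimal in this model. We determine how far this extends to noise with dependent coordinates. Suppose the noise is isotropic, its linear forms have $q\ge2$ moments, and its norm is atypically small with probability at most $\delta$. For sufficiently strong factors and $p$ polynomially larger than $n$, the minimax excess risk among separating hyperplanes is of order
$$1\wedge\Big(\frac Kn+\frac np+\frac{n\delta}{K}+\frac{n^2}{Kp^{q/2}}\Big).$$
The minimum-norm interpolator attains this rate. The last two terms decrease in $K$, so a low latent dimension can rule out benign overfitting, even under sub-Gaussian noise. We also characterize the error of the estimated direction for an arbitrary noise matrix, and compute a double descent curve that peaks at $p=n^2/(2K)$.

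*Keywords:* High-dimensional classification, latent factor model, interpolation, benign overfitting, dependent noise, double descent, minimax lower bound.

## 1 Introduction

We study binary classification from $n$ labeled observations of $X=AZ+W\in\mathbb R^p$, with $p\gg n$. The hidden vector $Z\in\mathbb R^K$ is a mixture of two Gaussians, and the noise $W$ carries no information on the label. Building on the regression results of Bunea et al. (2022), Bing and Wegkamp (2022a) analyzed the minimum-norm interpolator in this model. This estimator is also called the generalized least squares (GLS) estimator.

With an intercept estimated on a hold-out sample, and for sufficiently strong factors, they bound the excess risk by $K/n+n/p$ up to logarithms. For $p\gtrsim n^2/K$, this matches the minimax rate of Bing and Wegkamp (2022b). The noise is not required to be Gaussian, and we ask what is in fact required of it. Two observations motivate the question.

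First, the usual analyses need all $n$ noise vectors to form a well-conditioned system. Tsigler and Bartlett (2023) assume a bounded condition number for their Gram matrix. Lecué and Shang (2022), Gavrilopoulos et al. (2024) and Adamczak et al. (2026) use Dvoretzky–Milman type bounds under weak moment assumptions. Hashimoto et al. (2025) allow unequal norms, but require near orthogonality and control of the inverse norms. One repeated or vanishing noise vector violates such conditions. They therefore do not tell us how many exceptional observations an interpolator tolerates.

Second, the latent dimension enters these bounds only as a cost. The general lower bound of order $n/p$ for interpolators, proved by Muthukumar et al. (2020) in regression and by Buna et al. (2026) for Gaussian mixtures, does not involve it at all. However, suppose two observations have the same noise and labels $Y_i=1$, $Y_j=0$. The slope $\theta$ of any separating hyperplane then satisfies
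$$(Z_i-Z_j)^\top A^\top\theta>0 .$$
This constrains the $K$-dimensional vector $A^\top\theta$, however large $p$ is. The Bayes direction violates the constraint by a constant with positive probability. Since $\|Z_i-Z_j\|\asymp\sqrt K$, the cheapest repair has squared length of order $1/K$.

In summary, each exceptional observation should cost $1/K$ in excess risk. We prove that the GLS-based classifier pays no more than this, and that no separating hyperplane can pay less in the worst case.

### 1.1 Our contributions

Theorem 1 gives matching bounds on the error of the GLS direction, in the strong signal limit, for any fixed noise matrix with an invertible Gram matrix. The answer is the variance functional of Bartlett et al. (2020) with the roles changed: the inverse Gram matrix of the noise acts as the covariance, and $K$ acts as the sample size. The reduction to weighted least squares behind this result is close to that of Shamir (2022), who treats nearly orthogonal noise and a fixed number of signal coordinates.

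Theorem 2 computes the limiting risk in an example where the interpolation threshold lies at $p=n^2/(2K)\gg n$. Other peaks caused by degenerate designs are studied by Huang et al. (2026).

Theorem 3 bounds the excess risk of the GLS-based classifier under two or more moments. It covers regimes in which the Gram matrix of the noise is singular with high probability. Theorem 4 is a lower bound that holds simultaneously for all separating hyperplanes, including those chosen with knowledge of the distribution. Together they give our main result, Theorem 5, which is the rate in the abstract.

Two consequences concern the results of Bing and Wegkamp (2022a) directly. Their optimality condition $p\gtrsim n^2/K$ remains sufficient under three moments and a lower bound on $\|W\|$, and three cannot be lowered. On the other hand, sub-Gaussianity alone does not even ensure consistency. It is known that dependent sub-Gaussian coordinates can spoil a Gram matrix and harm the minimum-norm interpolator (Vershynin, 2012; Tsigler and Bartlett, 2023; Cheng et al., 2024). We obtain the exact order of the damage, for every separating hyperplane.

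Section 2 introduces the model. Section 3 studies the effect of the noise matrix on the GLS estimator, and Section 4 derives the rates. The main proofs are in Section 5, and auxiliary lemmas are in Section 6.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_Q^2=v^\top Qv$. The Moore–Penrose inverse of $M$ is $M^+$, and $M_S$ consists of the rows of $M$ indexed by $S$. The standard normal c.d.f. is $\Phi$. The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameters $\pi_1,\Delta,q,L,a$ introduced below, whenever these appear in the statement.

## 2 Background

The training data are $n$ independent copies of $(X,Y)$, where $Y\in\{0,1\}$ and $X=AZ+W$. We assume the following throughout.

(i) $W$ is independent of $(Z,Y)$.

(ii) $Z$ and $W$ are centered, and $\Sigma_W=\mathbb E[WW^\top]$ is finite and nonzero.

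(iii) $A\in\mathbb R^{p\times K}$ has rank $K$.

(iv) $Z\mid Y=k\sim N_K(\alpha_k,\Sigma_{Z|Y})$ with $\Sigma_{Z|Y}$ positive definite. The probabilities $\pi_k=\mathbb P\{Y=k\}\in(0,1)$ and the separation $\Delta=\|\alpha_1-\alpha_0\|_{\Sigma_{Z|Y}^{-1}}>0$ are fixed.

With $\Sigma_Z=\mathbb E[ZZ^\top]$, the effective rank of the noise and the signal-to-noise ratio are
$$r=\frac{\operatorname{tr}\Sigma_W}{\|\Sigma_W\|},\qquad \xi=\frac{\lambda_K(A\Sigma_ZA^\top)}{\|\Sigma_W\|},$$
where $\lambda_K$ denotes the $K$th largest eigenvalue. By Bing and Wegkamp (2022a, Proposition 1), the Bayes rule based on $Z$ is $1\{z^\top\beta+\beta_0>0\}$, where
$$\beta=\Sigma_Z^{-1}\mathbb E[ZY],\qquad \beta_0=-\tfrac12(\alpha_0+\alpha_1)^\top\beta+\big[1-(\alpha_1-\alpha_0)^\top\beta\big]\pi_0\pi_1\log\frac{\pi_1}{\pi_0}.$$
Their Lemma 3 shows that $\beta_0$ lies between $0$ and $\pi_1-1/2$. In particular, $-\pi_0<\beta_0<\pi_1$.

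Let $R_z^*$ be the misclassification error of this rule. The excess risk of a hyperplane is
$$\mathcal E(\theta,\theta_0)=\mathbb P\big\{1\{X^\top\theta+\theta_0>0\}\ne Y\big\}-R_z^*.$$
We denote by $\mathcal H$ the random set of pairs $(\theta,\theta_0)$ that classify all training points correctly.

Let $\mathbf X,\mathbf Z,\mathbf W$ have rows $X_i,Z_i,W_i$, and let $\hat\pi_k$ be the class frequencies. We use the centered encoding $y_i=Y_i-\hat\pi_1$; Remark 1 treats the encoding $\{0,1\}$. The GLS-based classifier is given by
$$\hat\theta=\mathbf X^+\mathbf y,\qquad \tilde\beta_0=-\tfrac12(\tilde\mu_0+\tilde\mu_1)^\top\hat\theta+\big[1-(\tilde\mu_1-\tilde\mu_0)^\top\hat\theta\,\big]\hat\pi_0\hat\pi_1\log\frac{\hat\pi_1}{\hat\pi_0}.$$
Here $\tilde\mu_0,\tilde\mu_1$ are the class means of an independent hold-out sample of size $n$. We set $\tilde\beta_0=0$ if a class is missing from either sample.

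## 3 Interpolation and the spectrum of the noise

### 3.1 Estimation of the direction

Let $P$ be the orthogonal projection onto $\ker A^\top$, and suppose that $\mathbf G=\mathbf WP\mathbf W^\top$ is invertible. Let $w_1\ge\dots\ge w_n$ be the eigenvalues of $\mathbf G^{-1}$, and put
$$t_k=\sum_{j>k}w_j,\qquad \mathcal R_k=\frac{t_k^2}{\sum_{j>k}w_j^2},\qquad 0\le k<n.$$
To isolate the effect of the noise, we replace $A$ by $\ell A$, let $\ell\to\infty$, and write $\hat\theta_\ell$ for the GLS estimator.

**Theorem 1.** *For $2\le K\le n$ and every such matrix $\mathbf W$,*
$$\lim_{\ell\to\infty}\mathbb E\Big[1\wedge\|\ell A^\top\hat\theta_\ell-\beta\|_{\Sigma_Z}^2\;\Big|\;\mathbf W\Big]\asymp 1\wedge\min_{0\le k<n}\Big\{\frac kK+\frac K{\mathcal R_k}\Big\}.$$

The proof is in Section 5.2. For well-conditioned $\mathbf G$, the right side is of order $K/n$. In general, the direction is consistently estimated if and only if $\mathcal R_k\gg K$ for some $k=o(K)$. Thus $o(K)$ eigenvalues of $\mathbf G$ may be arbitrarily small without harm.

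### 3.2 A displaced interpolation threshold

The next example shows what happens when the number of small eigenvalues reaches $K$. Let $p=K+r$, $\Sigma_Z=I_K$ and $A=\sqrt\xi\,(I_K,0)^\top$. Let $W$ be uniform on the $2r$ vectors $\pm\sqrt r\,e_j$, $K<j\le p$, where $e_j$ are the standard basis vectors. This noise has constant norm and effective rank $r$. If $r$ is a power of two, a Hadamard rotation turns its last $r$ coordinates into pairwise independent signs.

**Theorem 2.** *In this example, let $\pi_0=\pi_1$ and assume*
$$K\to\infty,\qquad \frac Kn\to0,\qquad \frac r{n\xi}\to0,\qquad \frac{n^2}{2Kp}\to\gamma\in(0,\infty)\setminus\{1\}.$$
*With $f(\gamma)=(\gamma\wedge1)/|1-\gamma|$, the misclassification error of the GLS-based classifier converges in probability to*
$$\Phi\bigg(-\frac{\Delta/2}{\sqrt{1+(1+4/\Delta^2)f(\gamma)}}\bigg).$$

The proof is in Section 5.3. The limit tends to $R_z^*$ as $\gamma\to0$ or $\gamma\to\infty$. As $\gamma\to1$ it tends to $1/2$, although $K\ll n\ll p$. The function $f$ is the variance curve of ridgeless regression (Hastie et al., 2022). Here the "sample size" is the number of repeated noise vectors, counted up to sign, and the "dimension" is $K$.

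## 4 Rates of convergence for the excess risk

We describe the noise by parameters $q\ge2$, $L\ge1$ and $\delta\ge0$ such that
$$\sup_{\|u\|=1}\mathbb E|u^\top W|^q\le L^q\|\Sigma_W\|^{q/2},\qquad \mathbb P\big\{\|W\|^2<\tfrac12\operatorname{tr}\Sigma_W\big\}\le\delta. \tag{4.1}$$
For $q=2$, the first condition always holds.

**Theorem 3.** *Assume (4.1), and $r\ge n^{1+a}$ for some $a\in(0,1]$. Define*
$$\omega=\frac Kn+\frac nr+\Big(\frac r{n\xi}\Big)^2+\frac nK\Big(\delta+\frac n{r^{q/2}}+\frac1{\xi^{q/2}}\Big).$$
*Then $\mathbb E\,\mathcal E(\hat\theta,\tilde\beta_0)\lesssim\omega$ and $\mathbb P\{(\hat\theta,\tilde\beta_0)\notin\mathcal H\}\lesssim\omega$.*

We prove this in Section 5.4 and explain the difficulties in Section 4.1. The next result shows that the terms due to small and repeated noise vectors cannot be avoided.

**Theorem 4.** *Let $q\ge2$, $\delta\in[0,1/2]$, and $p\ge p_0(q)$ for a sufficiently large $p_0(q)$.*

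*(a) There is a bounded, symmetric noise distribution with a density and $\Sigma_W=I_p$, satisfying (4.1) with $L=20\sqrt q$, for which the following holds. For all $K\vee2\le n\le p$, all loadings and all latent parameters, $\mathbf X$ has rank $n$ almost surely and*
$$\mathbb E\inf_{(\theta,\theta_0)\in\mathcal H}\mathcal E(\theta,\theta_0)\gtrsim1\wedge\Big(\frac np+\frac{n\delta}K+\frac{n^2}{Kp^{q/2}}\Big). \tag{4.2}$$

*(b) If the last term in (4.2) is omitted, the distribution can also be chosen to satisfy $\mathbb E\exp(u^\top W)\le\exp(\|u\|^2)$ for all $u$.*

*If $n\delta\ge1$, both bounds remain valid with $\mathcal E(\theta,\theta_0)$ replaced by $\inf_{x\in\mathbb R}\mathcal E(\theta,x)$.*

The proof is in Section 5.5. We can now state the main result. Let $\mathcal P$ be the set of models with given $p,K,\pi_1,\Delta$ that satisfy (4.1), $\Sigma_W=I_p$ and $\xi\ge p/\sqrt n$. For bounded $K$, the last requirement is the signal condition of Bing and Wegkamp (2022a, Remark 3). A *separating rule* is any estimator $(\bar\theta,\bar\theta_0)$, based on the two samples, that belongs to $\mathcal H$ whenever $\mathcal H$ is nonempty.

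**Theorem 5.** *Let $q\ge2$, $L\ge20\sqrt q$, $\delta\in[0,1/2]$, $2\le K\le n$ and $p\ge n^{1+a}\vee p_0(q)$. Then*
$$\inf_{\text{separating rules}}\ \sup_{\mathcal P}\ \mathbb E\,\mathcal E(\bar\theta,\bar\theta_0)\asymp1\wedge\Big(\frac Kn+\frac np+\frac{n\delta}K+\frac{n^2}{Kp^{q/2}}\Big). \tag{4.3}$$
*The rate is attained by the GLS-based classifier, replaced by any element of $\mathcal H$ when it fails to separate separable data.*

*Proof.* If $q\le4$, the condition $\xi\ge p/\sqrt n$ gives $(p/(n\xi))^2\le1/n$ and $\xi^{-q/2}\le np^{-q/2}$. Theorem 3 then yields the upper bound. If $q>4$, we apply the case $q=4$ and use $n^2/(Kp^2)\le n/p$.

Theorem 4 gives all terms of the lower bound except $K/n$, which follows from a standard argument. Fix $A$, $\Sigma_Z=I_K$ and the noise of Theorem 4, and let $u=\beta/\|\beta\|$ vary. By Lemma 8(b), $\mathcal E(\bar\theta,\bar\theta_0)\gtrsim\|\bar u-u\|^2$, where $\bar u$ is the normalization of $A^\top\bar\theta$ (or zero).

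The laws of $(Z,Y)$ are rotations of (5.1) below, so the Kullback–Leibler divergence between two of them is at most $C\|u-u'\|^2$. Apply Assouad's lemma to the unit vectors with positive first coordinate and remaining coordinates $\pm c/\sqrt n$. This gives a lower bound of order $(K-1)/n$. ∎

**Remark 1** (Independent coordinates and label encoding). Suppose $W=\Sigma_W^{1/2}V$, where $V$ has independent, standardized, uniformly sub-Gaussian coordinates. Then (4.1) holds for every $q$, with $\delta=2e^{-cr}$. We may assume $\xi\ge r/n\ge n^a$, since the bound is trivial otherwise. Taking $q=4/a$ in Theorem 3 gives
$$\mathbb E\,\mathcal E(\hat\theta,\tilde\beta_0)\lesssim \frac Kn+\frac nr+\Big(\frac r{n\xi}\Big)^2 .$$
For $r\ge n^{1+a}$, this is the rate of Bing and Wegkamp (2022a, Theorem 12) without the logarithms and without the condition number of $A\Sigma_ZA^\top$. If $W$ is symmetric, the risk bound of Theorem 3 also holds for their encoding $y_i=Y_i$; see the end of Section 5.4.

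**Remark 2** (Sub-Gaussianity is not enough). In Theorem 4(b), take $\delta=1/2$, $K=1$ and $\xi=p=n^2$. The hypotheses stated for Theorem 12 in the arXiv version of Bing and Wegkamp (2022a) are then satisfied. However, the GLS slope is the slope of a separating hyperplane, so its excess risk stays bounded away from zero for every choice of intercept. The discrepancy arises because their assumption (v) does not mention independent coordinates, which the Hanson–Wright step in their Lemma 13 requires. Theorem 3 shows that a lower tail bound on $\|W\|$ can replace independence.

**Remark 3** (Consistency and minimax optimality). Let $K=o(n)$ in Theorem 5. A uniformly consistent separating rule exists if and only if
$$\delta\ll K/n\quad\text{and}\quad p\gg(n^2/K)^{2/q}.$$
The rate $K/n$ is attainable if and only if
$$\delta\lesssim(K/n)^2\quad\text{and}\quad p\gtrsim(n^2/K)\vee(n^3/K^2)^{2/q}.$$
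For $q\ge3$, the condition on $p$ reduces to $p\gtrsim n^2/K$. For $q<3$ and bounded $K$, it is the stronger condition $p\gtrsim n^{6/q}$.

**Remark 4** (The role of $K$). The sum in (4.3) decreases in $K$ until $K=n(\delta+np^{-q/2})^{1/2}$. Additional factors therefore help, even if they are independent of the label. This effect is due to separation alone. Theorem 4 holds for arbitrarily large loadings, whereas principal component regression converges, as the loadings grow, to least squares on $\mathbf Z$, which does not involve the noise.

### 4.1 Technical difficulties in the proof of Theorem 3

When $(n^2/K)^{2/q}\ll p\ll n^{4/q}$, the sample may contain many exactly repeated noise vectors. Arguments that invert $\mathbf G$ are then unavailable. The exceptional rows also cannot be treated as a small perturbation, because they receive unbounded weight in the least squares problem that determines $A^\top\hat\theta$.

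We avoid these weights altogether. We first construct a latent vector near $\beta$ for which the exceptional rows are fitted at no extra cost in norm. Minimality of $\|\hat\theta\|$ then forces $A^\top\hat\theta$ to be comparably close to $\beta$. It remains to count the exceptional rows without losing logarithmic factors, which we do by a sequential selection.

## 5 Main proofs

Rescaling $X$ and changing the latent basis do not affect the classifier. We may thus assume $\|\Sigma_W\|=1$, $\Sigma_Z=I_K$ and $Z=(Z^{(1)},\Gamma)$, where
$$Z^{(1)}\mid Y=k\sim N\big(\sigma\Delta(k-\pi_1),\sigma^2\big),\qquad \sigma^2=(1+\pi_0\pi_1\Delta^2)^{-1}, \tag{5.1}$$
and $\Gamma\sim N(0,I_{K-1})$ is independent of $(Z^{(1)},Y)$. Then $\beta=(\beta_1,0,\dots,0)^\top$ with $\beta_1=\pi_0\pi_1\sigma\Delta\le1/2$. We write $\mathbf Z=(\mathbf z,\boldsymbol\Gamma)$ and $b=(b_1,b_{-1})$ accordingly.

The residual vector is
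$$\boldsymbol\varepsilon=\mathbf y-\mathbf Z\beta=\boldsymbol\varepsilon^0-(\hat\pi_1-\pi_1)\mathbf 1,\qquad \varepsilon_i^0=Y_i-\pi_1-Z_i^\top\beta .$$
The $\varepsilon_i^0$ are centered, have variance $\pi_0\pi_1\sigma^2\le1/4$, and satisfy $\mathbb E[Z_i\varepsilon_i^0]=0$. It follows that $\mathbb E[\boldsymbol\varepsilon\boldsymbol\varepsilon^\top]\preceq I_n$.

### 5.1 A bound for a fixed noise matrix

In this subsection we condition on $\mathbf W$. Put
$$B=A(A^\top A)^{-1},\qquad \mathbf V=\mathbf WP,\qquad \mathbf F=\mathbf Z+\mathbf WB,$$
so that $\|B\|^2=1/\xi$. Every $\theta$ equals $Bb+\vartheta$ with $b=A^\top\theta$ and $\vartheta=P\theta$, and
$$\mathbf X\theta=\mathbf Fb+\mathbf V\vartheta,\qquad \|\theta\|^2=\|Bb\|^2+\|\vartheta\|^2. \tag{5.2}$$

Let $\Omega\ne0$ be a positive semi-definite $n\times n$ matrix, and let $O$ be an $N\times n$ matrix with orthonormal rows, where $N=0$ is allowed. We call $(\Omega,O)$ *admissible* if, for all $e\in\mathbb R^n$,
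$$\inf\{\|\vartheta\|^2:\mathbf V\vartheta=e\}\ge e^\top\Omega e,\quad\text{with equality when }Oe=0 .$$
For such a pair, define $t=\operatorname{tr}\Omega$, $\chi=\|B\|^2+\|\Omega^{1/2}\mathbf WB\|^2$ and
$$\rho=\frac{K\|\Omega\|_F^2+K\|\Omega\|\chi+\chi^2}{t^2}+\frac{N+\|O\mathbf WB\beta\|^2}{K}.$$

**Proposition 6.** *There is $c_0>0$ with the following property. If $(\Omega,O)$ is admissible and $K\|\Omega\|\le c_0t$, then $\mathbf X\hat\theta=\mathbf y$ on an event $\mathcal G$ that satisfies*
$$\mathbb P(\mathcal G^c)\lesssim\rho,\qquad \mathbb E\big[\|A^\top\hat\theta-\beta\|^21_{\mathcal G}\big]\lesssim\rho,\qquad \mathbb E\big[\|\hat\theta\|^21_{\mathcal G}\big]\lesssim t .$$

*Proof.* Define $J(b)=\|Bb\|^2+\|\mathbf y-\mathbf Fb\|_\Omega^2$. Then
$$J(\beta+h)=J(\beta)-2h^\top v+\|h\|_Q^2,\qquad Q=B^\top B+\mathbf F^\top\Omega\mathbf F, \tag{5.3}$$
where
$$v=\mathbf Z^\top\Omega\boldsymbol\varepsilon+(\mathbf WB)^\top\Omega\boldsymbol\varepsilon-\mathbf Z^\top\Omega\mathbf WB\beta-\big[B^\top B+(\mathbf WB)^\top\Omega\mathbf WB\big]\beta .$$

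**Bound of $v$.** The vectors $Z_i\varepsilon_j^0$, indexed by ordered pairs $(i,j)$, are orthogonal in $L^2$, because $Z_i$, $\varepsilon_i^0$ and $Z_i\varepsilon_i^0$ are centered. Hence $\mathbb E\|\mathbf Z^\top\Omega\boldsymbol\varepsilon^0\|^2\lesssim K\|\Omega\|_F^2$. By Cauchy–Schwarz and sub-Gaussian moment bounds,
$$\mathbb E\big[(\hat\pi_1-\pi_1)^2\|\mathbf Z^\top\Omega\mathbf 1\|^2\big]\lesssim K\|\Omega\mathbf 1\|^2/n\le K\|\Omega\|_F^2 .$$
The second and third terms of $v$ have second moments at most $K\|\Omega\mathbf WB\|^2\le K\|\Omega\|\chi$. The last term has norm at most $\chi$. Together with $\mathbb E\|\boldsymbol\varepsilon\|_\Omega^2\le t$, this gives
$$\mathbb E\|v\|^2\lesssim K\|\Omega\|_F^2+K\|\Omega\|\chi+\chi^2,\qquad \mathbb EJ(\beta)\lesssim t+\chi. \tag{5.4}$$

**Bound of $Q$.** For a unit vector $u$, the entries of $\mathbf Zu$ are independent, standardized and sub-Gaussian. We apply the Hanson–Wright inequality (Rudelson and Vershynin, 2013) on a $1/4$-net of the sphere and use $\|\Omega\|_F^2\le t\|\Omega\|$. For $0<x\le1$, we obtain
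$$\mathbb P\big\{\|\mathbf Z^\top\Omega\mathbf Z-tI_K\|>xt\big\}\le2\cdot9^K\exp(-cx^2t/\|\Omega\|). \tag{5.5}$$

We may assume $\rho\le1/16$, since otherwise $\mathcal G=\emptyset$ works. Then $\chi\le t/4$ and $N\le K/16$. Let $\mathcal G$ be the event $\|\mathbf Z^\top\Omega\mathbf Z-tI_K\|\le t/2$, up to a null set. For small $c_0$,
$$\mathbb P(\mathcal G^c)\le2\exp(-ct/\|\Omega\|)\lesssim\|\Omega\|^2/t^2\le\rho .$$
The triangle inequality gives $\big|\|h\|_Q-\|\mathbf Zh\|_\Omega\big|\le\sqrt\chi\,\|h\|$. On $\mathcal G$, therefore,
$$(t/25)I_K\preceq Q\preceq4tI_K. \tag{5.6}$$

**A comparison point.** We construct $h^\circ$ such that
$$O\big(\mathbf y-\mathbf F(\beta+h^\circ)\big)=0,\qquad \mathbb E\|h^\circ\|^2\lesssim\rho. \tag{5.7}$$
If $N=0$, take $h^\circ=0$. Otherwise $K\ge16$. Let $\mathbf M$ consist of the last $K-1$ columns of $O\mathbf F$. Its entries are independent Gaussians with unit variances and deterministic means. It is independent of $x=O(\boldsymbol\varepsilon-\mathbf WB\beta)$ and has rank $N$ almost surely. Set $h^\circ=(0,\mathbf M^+x)$, which gives the identity in (5.7).

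Condition on $x$, and rotate $\mathbb R^N$ so that $x$ lies on the first axis. Then
$$\|\mathbf M^+x\|^2=\|x\|^2\,[(\mathbf M\mathbf M^\top)^{-1}]_{11}.$$
The reciprocal of the last factor is the squared distance from the first row of $\mathbf M$ to the span of the other rows. Given these rows, it is noncentral chi-square with $K-N$ degrees of freedom. Hence
$$\mathbb E\|h^\circ\|^2\le\frac{\mathbb E\|x\|^2}{K-N-2}\le\frac{4(N+\|O\mathbf WB\beta\|^2)}K\le4\rho .$$

**Conclusion.** By (5.2), (5.7) and admissibility, the system $\mathbf X\theta=\mathbf y$ has a solution of squared norm $J(\beta+h^\circ)$. So $\hat\theta$ interpolates. With $\hat h=A^\top\hat\theta-\beta$, admissibility also gives
$$J(\beta+\hat h)\le\|\hat\theta\|^2\le J(\beta+h^\circ).$$
By (5.3), $\|\hat h-Q^{-1}v\|_Q\le\|h^\circ-Q^{-1}v\|_Q$ on $\mathcal G$. Using (5.6), we find
$$\|\hat h\|\lesssim\|h^\circ\|+\|v\|/t,\qquad \|\hat\theta\|^2\le2J(\beta)+8t\|h^\circ\|^2 .$$
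The result follows from (5.4) and (5.7). ∎

### 5.2 Proof of Theorem 1

As $\ell\to\infty$, the matrix $B$ tends to zero while $\mathbf V$ is unchanged. By (5.2), $\ell A^\top\hat\theta_\ell$ minimizes $\|Bb\|^2+\|\mathbf y-\mathbf Fb\|^2_{\mathbf G^{-1}}$. Thus, almost surely,
$$\ell A^\top\hat\theta_\ell-\beta\to h:=(\mathbf Z^\top\mathbf G^{-1}\mathbf Z)^{-1}\mathbf Z^\top\mathbf G^{-1}\boldsymbol\varepsilon,$$
and the limit in the theorem equals $\mathbb E[1\wedge\|h\|^2\mid\mathbf W]$.

**Upper bound.** Fix $k$. We may assume $K/\mathcal R_k\le c_0/4$. At most $4K^2/(c_0^2\mathcal R_k)$ indices $j>k$ satisfy $w_j>c_0t_k/(2K)$. Their total weight is at most $2Kt_k/(c_0\mathcal R_k)\le t_k/2$. Adding their number to $k$ gives an index $k'<n$ with
$$Kw_{k'+1}\le c_0t_{k'},\qquad \frac{k'}K+\frac K{\mathcal R_{k'}}\lesssim\frac kK+\frac K{\mathcal R_k}.$$
Let the rows of $O$ be the leading $k'$ eigenvectors of $\mathbf G^{-1}$. Let $\Omega$ be $\mathbf G^{-1}$ with the corresponding eigenvalues set to zero. This pair is admissible, and $\rho\to k'/K+K/\mathcal R_{k'}$. Proposition 6 gives the claim.

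**Lower bound.** The last $K-1$ normal equations read
$$h_{-1}=\mathbf L(\boldsymbol\varepsilon-h_1\mathbf z),\qquad \mathbf L=(\boldsymbol\Gamma^\top\mathbf G^{-1}\boldsymbol\Gamma)^{-1}\boldsymbol\Gamma^\top\mathbf G^{-1}.$$
Condition on $\boldsymbol\Gamma$. Given also the labels, $\boldsymbol\varepsilon$ is Gaussian with covariance $\beta_1^2\sigma^2I_n$. The inequalities of Anderson and Paley–Zygmund show that $\|\mathbf L\boldsymbol\varepsilon\|\ge c\|\mathbf L\|_F$ with probability at least $1/12$. By Markov's inequality, $\|\mathbf L\mathbf z\|\le5\|\mathbf L\|_F$ with probability at least $24/25$. On both events, $c\|\mathbf L\|_F\le\|h\|(1+5\|\mathbf L\|_F)$. Hence
$$\mathbb E[1\wedge\|h\|^2]\gtrsim\mathbb E[1\wedge\|\mathbf L\|_F^2]. \tag{5.8}$$

We bound $\|\mathbf L\|_F$ column by column, in the manner of Bartlett et al. (2020). By rotation invariance, we may take $\mathbf G^{-1}=\operatorname{diag}(w_j)$. The $j$th column of $\mathbf L$ is then $\mathbf L_j=w_jH^{-1}\Gamma_j$, where $H=\sum_iw_i\Gamma_i\Gamma_i^\top$. For any unit vector $u$, Cauchy–Schwarz gives
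$$\|\Gamma_j\|\,\|\mathbf L_j\|\ge w_j\Gamma_j^\top H^{-1}\Gamma_j\ge\frac{w_j(\Gamma_j^\top u)^2}{u^\top Hu}.$$

Fix $k\le(K-1)/2$. Let $u$ be the normalized projection of $\Gamma_j$ onto the orthogonal complement of $\{\Gamma_i:i\le k,\ i\ne j\}$. Then $(\Gamma_j^\top u)^2$ is chi-square with at least $(K-1)/2$ degrees of freedom. Moreover, the nonnegative variable $u^\top Hu-w_j(\Gamma_j^\top u)^2$ has mean at most $t_k$. So, with probability at least $3/4$,
$$\|\mathbf L_j\|^2\ge a_j:=\frac cK\Big(1\wedge\frac{Kw_j}{t_k}\Big)^2 .$$
Apply Markov's inequality to the sum of those $a_j$ for which this fails. It shows that $\|\mathbf L\|_F^2\ge\frac12\sum_ja_j$ with probability at least $1/2$.

Choose the smallest $k\le(K-1)/2$ with $t_k\ge Kw_{k+1}$. For $j\le k$ we have $t_k\le t_{j-1}<Kw_j$, so that $\sum_ja_j=c(k/K+K/\mathcal R_k)$. If no such $k$ exists, take $k=\lfloor(K-1)/2\rfloor$. Then $t_k<Kw_j$ for all $j\le k+1$, and $\sum_ja_j\ge c/2$. In both cases, (5.8) completes the proof. ∎

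### 5.3 Proof of Theorem 2

All limits are in probability. Here $\mathbf WB=0$, $p/r\to1$ and $n/r\to0$. Group the observations according to the coordinate axis that carries their noise. A group of size $m$ contributes to $\mathbf G$ a block of rank one with eigenvalue $rm$.

Let $N=\dim\ker\mathbf G$, and let $\nu_2,\nu_3$ count the pairs and triples that lie in a common group. Then $\nu_2-\nu_3\le N\le\nu_2$. The indicators in $\nu_2$ are pairwise independent, $\mathbb E\nu_2\sim\gamma K$, and $\mathbb E\nu_3\le n^3/r^2=o(K)$. Hence $N/K\to\gamma$.

Let the rows of $O$ be an orthonormal basis of $\ker\mathbf G$, and let $\Omega=\mathbf G^+$. The eigenvalues of $r\Omega$ lie in $[0,1]$, and at least $n-2N$ of them equal one. Thus $rt/n\to1$, and (5.4) and (5.5) give
$$\|Q/t-I_K\|\to0,\qquad \|v\|/t\to0,\qquad J(\beta)\to0. \tag{5.9}$$
By (5.2), $A^\top\hat\theta=\beta+\hat h$ minimizes $J$ among the minimizers of $\|O(\mathbf y-\mathbf Zb)\|$.

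Put $x=O\mathbf z$, $e=O\boldsymbol\varepsilon$ and $\mathbf M=O\boldsymbol\Gamma$. Given $\mathbf W$, the matrix $\mathbf M$ is standard Gaussian and independent of $(x,e)$. Quadratic forms in $(\mathbf z,\boldsymbol\varepsilon^0)$ with matrix $O^\top O$ have variance at most $CN$, and $\mathbb E\|\boldsymbol\varepsilon-\boldsymbol\varepsilon^0\|^2\le1$. Therefore
$$\|x\|^2/N\to1,\qquad \|e\|^2/N\to\sigma^2/4,\qquad x^\top e/N\to0 .$$
We claim that $\hat h_1\to0$ and $\|\hat h\|^2\to\sigma^2f(\gamma)/4$. Let $\bar h=(x,\mathbf M)^+e$.

**The case $\gamma<1$.** Let $H=\mathbf M\mathbf M^\top$. For fixed $u$, the variable $u^\top H^{-1}u$ has the law of $\|u\|^2/\chi^2_{K-N}$. Polarization and the Sherman–Morrison formula yield
$$\bar h_1=x^\top(H+xx^\top)^{-1}e\to0,\qquad \|\bar h\|^2=e^\top(H+xx^\top)^{-1}e\to\frac{\sigma^2}4\,\frac\gamma{1-\gamma}.$$
On the affine space $\{h:O\mathbf Zh=e\}$, the vector $\bar h$ minimizes $\|h\|$, while $\hat h$ minimizes $\|h-Q^{-1}v\|_Q$. By (5.9), $\|\hat h-\bar h\|^2=\|\hat h\|^2-\|\bar h\|^2\to0$.

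**The case $\gamma>1$.** Now $\hat h=\bar h$ with probability tending to one. Let $\Pi$ project onto the orthogonal complement of the columns of $\mathbf M$. For fixed unit vectors $u$, we have $u^\top\Pi u\to1-1/\gamma$. Hence $\bar h_1=x^\top\Pi e/x^\top\Pi x\to0$.

For an independent standard Gaussian vector $g$, the variable $\|\mathbf M^+g\|^2$ has the law of $\chi^2_{K-1}/\chi^2_{N-K+2}$. By rotation invariance, $N\|\mathbf M^+u\|^2\to1/(\gamma-1)$ for fixed unit vectors $u$. The claim follows from $\bar h_{-1}=\mathbf M^+(e-\bar h_1x)$.

In both cases, $\|\hat\theta\|^2\le2J(\beta)+2\|\hat h\|_Q^2\to0$. Since $\hat h_1\to0$, we have $\tilde\mu_k^\top\hat\theta\to\alpha_k^\top\beta$, and so $\tilde\beta_0\to0$. Given its label, the score of a new point is thus asymptotically normal, with mean $\pm\beta_1\sigma\Delta/2$ and variance $\beta_1^2\sigma^2+\sigma^2f(\gamma)/4$. Finally, $1/(4\beta_1^2)=1+4/\Delta^2$. ∎

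### 5.4 Proof of Theorem 3

We may assume that $\omega$ is below a small constant, so that $K\le n$. We extract a well-conditioned set of rows, in the spirit of Bourgain and Tzafriri (1987).

Put $U_i=W_i/\|W_i\|$ if $\|W_i\|^2\ge r/2$, and $U_i=0$ otherwise. Then $\mathbb E[U_iU_i^\top]\preceq(2/r)I_p$. Let $U_{1-K},\dots,U_0$ be an orthonormal basis of the column space of $A$, and declare these indices accepted. For $i=1,\dots,n$ in turn, let $g_i\in\mathbb R^{K+n}$ have entry $U_j^\top U_i$ at each accepted $j<i$, and zeros elsewhere. Accept $i$ if
$$U_i\ne0\quad\text{and}\quad\|g_i\|^2\le\eta:=a/32 .$$
Let $S$ be the set of accepted positive indices, and let $N=n-|S|$.

**Lemma 7.** *We have $\mathbb EN\lesssim n\delta+nK/r+n^2r^{-q/2}+1/n$. With probability at least $1-C/n$, the Gram matrix of all accepted vectors has its spectrum in $[1/2,3/2]$.*

*Proof.* The event $U_i=0$ has probability at most $\delta$. By Markov's inequality, the indices $j\le0$ contribute more than $\eta/2$ to $\|g_i\|^2$ with probability at most $4K/(\eta r)$.

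Given $U_i$, the variables $x_j=(U_j^\top U_i)^2$, $1\le j<i$, are independent, with $\mathbb Ex_j\le2/r$ and $\mathbb Ex_j^{q/2}\le L^q(2/r)^{q/2}$. Truncation at $\tau=a\eta/4$ and Chernoff's bound give
$$\mathbb P\Big\{\sum_jx_j>\frac\eta2\Big\}\le nL^q\Big(\frac2{r\tau}\Big)^{q/2}+\Big(\frac{4en}{\eta r}\Big)^{2/a}\lesssim\frac n{r^{q/2}}+\frac1{n^2}.$$
Summing over $i$ proves the first claim.

For the second claim, let $H_i=\sum_{j\in S,\,j\le i}g_jg_j^\top$. Up to zero padding, $H_i=T_iT_i^\top$, where $I+T_i+T_i^\top$ is the Gram matrix after step $i$ and $T_i$ is strictly upper triangular. If $\|H_i\|\le1/16$, the spectrum of this Gram matrix therefore lies in $[1/2,3/2]$.

Put $\bar g_i=g_i1\{i\in S,\ \|H_{i-1}\|\le1/16\}$ and $\bar H=\sum_i\bar g_i\bar g_i^\top$. If $\|H_n\|>1/16$, then also $\|\bar H\|>1/16$. For $\lambda>0$, we have
$$\mathbb E[\bar g_i\bar g_i^\top\mid W_1,\dots,W_{i-1}]\preceq\frac3rI,\qquad \exp(\lambda\bar g_i\bar g_i^\top)\preceq I+\frac{e^{\lambda\eta}}\eta\,\bar g_i\bar g_i^\top .$$
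Choose $e^{\lambda\eta}=r/n$ and apply the Golden–Thompson inequality $n$ times, as in Ahlswede and Winter (2002). This gives $\mathbb E\operatorname{tr}\exp(\lambda\bar H)\le2ne^{3/\eta}$. Hence
$$\mathbb P\{\|\bar H\|>1/16\}\le2ne^{3/\eta}(n/r)^{2/a}\lesssim1/n .\qquad∎$$

**An admissible pair.** Let $\mathcal A$ be the event that the spectral bound of Lemma 7 holds, that $N\le n/4$, and that at most $n/4$ rows satisfy $\|W_i\|^2>8r$. Since $\mathbb EN\lesssim K\omega$ and $\mathbb P\{\|W\|^2>8r\}\le1/8$, the inequalities of Markov and Hoeffding give $\mathbb P(\mathcal A^c)\lesssim\omega$.

We work on $\mathcal A$ and put $D=\operatorname{diag}(\|W_i\|)_{i\in S}$. The matrix $D^{-1}\mathbf V_S\mathbf V_S^\top D^{-1}$ is a Schur complement of the Gram matrix in Lemma 7. Consequently,
$$\tfrac12D^2\preceq\mathbf V_S\mathbf V_S^\top\preceq\mathbf W_S\mathbf W_S^\top\preceq\tfrac32D^2 .$$
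Let $\Omega$ be $(\mathbf V_S\mathbf V_S^\top)^{-1}$, padded with zeros. Then $\|\Omega^{1/2}\mathbf W\|^2\le3$ and
$$\|\Omega\|\le\frac4r,\qquad \frac n{24r}\le t\le\frac{4n}r,\qquad \chi\le\frac4\xi. \tag{5.10}$$
In particular, $K\|\Omega\|/t\le96K/n\le c_0$.

Define the $N\times n$ matrix $\mathbf C$ by $\mathbf Ce=e_{S^c}-\mathbf V_{S^c}\mathbf V_S^+e_S$. We have $\mathbf C\mathbf C^\top\succeq I_N$, and we set $O=(\mathbf C\mathbf C^\top)^{-1/2}\mathbf C$. The shortest solution of $\mathbf V_S\vartheta=e_S$ has squared norm $e^\top\Omega e$. It solves the remaining equations if $Oe=0$. Thus $(\Omega,O)$ is admissible.

**Bound of $\|O\mathbf WB\beta\|$.** Let $u_S=B\beta-\mathbf V_S^+\mathbf W_SB\beta$. The two summands are orthogonal, so $\|u_S\|^2\le\chi\|\beta\|^2\le1/\xi$. Moreover,
$$\|O\mathbf WB\beta\|^2\le\|\mathbf C\mathbf WB\beta\|^2=\sum_{i\notin S}(W_i^\top u_S)^2 .$$
Let $S(i)$ be the outcome of the selection when row $i$ is skipped. A rejected row does not influence later decisions, so $S=S(i)$ whenever $i\notin S$. Using $x^2\le1+|x|^q$, we bound the last sum by
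$$N+\sum_{i=1}^n|W_i^\top u_{S(i)}|^q\,1\{\|u_{S(i)}\|^2\le1/\xi\}.$$
Since $u_{S(i)}$ is independent of $W_i$, this has mean at most $\mathbb EN+nL^q\xi^{-q/2}\lesssim K\omega$. Together with (5.10), we obtain $\mathbb E[\rho1_{\mathcal A}]\lesssim\omega$. Proposition 6 now yields
$$\mathbb E\big[1\wedge(\|A^\top\hat\theta-\beta\|^2+\|\hat\theta\|^2)\big]+\mathbb P\{\mathbf X\hat\theta\ne\mathbf y\}\lesssim\omega. \tag{5.11}$$

**The intercept.** Outside an event of probability at most $C\omega$, we have $\|A^\top\hat\theta-\beta\|^2+\|\hat\theta\|^2\le1$, and each class $k$ has frequency at least $\pi_k/2$ in both samples. Condition on the training sample and the hold-out labels. Then $\tilde\mu_k^\top\hat\theta$ has mean $\alpha_k^\top A^\top\hat\theta$ and variance at most $C/n$. Since $\|\alpha_k\|\le C$ and $x(1-x)\log(x/(1-x))$ is Lipschitz on the relevant range, (5.11) implies
$$\mathbb E\big[1\wedge(\tilde\beta_0-\beta_0)^2\big]\lesssim\omega .$$
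Lemma 8(a) gives the risk bound.

If $\mathbf X\hat\theta=\mathbf y$, the classifier separates the training data as soon as $-\hat\pi_0<\tilde\beta_0\le\hat\pi_1$. Because $-\pi_0<\beta_0<\pi_1$, this fails with probability at most $C\omega$. ∎

Finally, suppose that $W$ is symmetric and $y_i=Y_i$. Multiplying each pair $(X_i,y_i)$ by an independent random sign $s_i$ leaves $\hat\theta$ unchanged. The new noise $s_iW_i$ has the law of $W$ and is independent of $(s_i,Z_i,Y_i)$. The new residuals $s_i(Y_i-Z_i^\top\beta)$ are centered, uncorrelated with $s_iZ_i$, and independent of $s_i\Gamma_i$. The proofs of Proposition 6 and (5.11) therefore apply with $\boldsymbol\varepsilon=\boldsymbol\varepsilon^0$, and the intercept is handled as before. This proves the last claim of Remark 1.

### 5.5 Proof of Theorem 4

**Construction.** For part (a), let $W^0$ be the vector of Lemma 9. For part (b), let $W^0$ be uniform on $\{-1,1\}^p$; it also satisfies (6.1), by Khintchine's inequalities. Independently, let $\zeta$ be Bernoulli with mean $1-\delta$, and let $U$ be uniform on $[-\sqrt3,\sqrt3]^p$. With $\tau=1/(2p^2)$, set
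$$W=\sqrt{\frac{1-\tau^2}{1-\delta}}\;\zeta W^0+\tau U .$$
This vector is bounded, symmetric and isotropic. It has a density, so $\mathbf X$ has rank $n$ almost surely.

Since $\|\tau U\|\le1/p$, the bounds (6.1) give $\|W\|^2\ge p/2$ whenever $\zeta=1$, and hence (4.1) with $L=20\sqrt q$. By Jensen's inequality, $\mathbb E|u^\top W|\ge\|u\|/4$, so Lemma 8(b) applies. In part (b), conditioning on $\zeta$ gives $\mathbb E\exp(u^\top W)\le\exp(\|u\|^2)$.

**A consequence of separation.** Let $(\theta,\theta_0)\in\mathcal H$ and $b=A^\top\theta$. If $b_1\le0$, the excess risk is at least a constant for every intercept, by Lemma 8(b). Otherwise, rescale the pair so that $b_1=\beta_1$, and put $d=\theta_0-\beta_0$.

Write $s_i=2Y_i-1$, and call $i$ *wrong* if $s_i(Z_i^\top\beta+\beta_0)\le-1$. For every wrong index, separation implies
$$s_i\big(d+\Gamma_i^\top b_{-1}+W_i^\top\theta\big)\ge1 .$$
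We sum over a nonempty set $I$ of wrong indices and apply Cauchy–Schwarz:
$$d^2+\|b_{-1}\|^2+\|\theta\|^2\ge\frac{|I|^2}{(\sum_Is_i)^2+\|\sum_Is_i\Gamma_i\|^2+\|\sum_Is_iW_i\|^2}. \tag{5.12}$$
The right side does not depend on the hyperplane. By Lemma 8(b), its minimum with one bounds $\inf_{\mathcal H}\mathcal E$ from below, up to a constant. If $I$ is *balanced*, that is, $\sum_Is_i=0$, then $d^2$ can be dropped from (5.12). The bound then holds for every intercept.

Our sets $I$ will not depend on $\boldsymbol\Gamma$. Given all other variables, we thus have $\|\sum_Is_i\Gamma_i\|^2\le4K|I|$ with probability at least $3/4$.

Take two disjoint blocks of $\lfloor n/2\rfloor$ observations. Let $I_+$ contain the wrong indices of class 1 in the first block, and $I_-$ the wrong indices of class 0 in the second. Each index belongs to the set of its block with a fixed positive probability. We will repeatedly use the following consequence of the Paley–Zygmund inequality. If a nonnegative integer variable $\nu$ has mean $\mu$ and variance at most $\mu$, then
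$$\mathbb P\{\nu\ge1\vee(\mu/2)\}\ge\frac{\mu}{4(1+\mu)}. \tag{5.13}$$

**The term $n/p$.** Let $I$ be a largest balanced subset of $I_+\cup I_-$, chosen without reference to the noise. By (5.13), $|I|\gtrsim n$ with probability at least $c$. Given $I$, we have $\|\sum_Is_iW_i\|^2\le4p|I|$ with probability at least $3/4$. So (5.12) is at least $cn/p$ with probability at least $c$.

**The term $n\delta/K$.** Keep only the indices in $I_\pm$ with $\zeta_i=0$. Their numbers are independent binomial variables with means of order $n\delta$. Any set $I$ of such indices satisfies $\|\sum_Is_iW_i\|\le n/p\le1$.

If $n\delta\ge1$, then (5.13) provides a balanced $I$ with $|I|\gtrsim n\delta$, with probability at least $c$. If $n\delta<1$, it provides a singleton $I$ with probability at least $cn\delta$. In both cases, (5.12) is at least $|I|/(6K)$ with conditional probability at least $3/4$. The expected lower bound is of order $1\wedge(n\delta/K)$.

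**The term $n^2/(Kp^{q/2})$.** In part (a), $W^0$ has $2m\asymp p^{q/2}$ atoms, and $m\ge n$. Call an atom *shared* if it is drawn, with $\zeta_i=1$, by some $i\in I_+$ and by some $i\in I_-$. Each atom is shared with probability of order $(n/m)^2$. The number $\nu$ of shared atoms thus has mean $\mu\asymp n^2/p^{q/2}$.

Within a block, the events that two different atoms are drawn are negatively correlated, because $(1-2x)^k\le(1-x)^{2k}$ for $0\le x\le1/2$. The blocks are independent, so $\operatorname{Var}\nu\le\mu$.

Form $I$ by taking one index from $I_+$ and one from $I_-$ for each shared atom. This set is balanced, and the atoms cancel in $\sum_Is_iW_i$, which therefore has norm at most one. So (5.12) is at least $\nu/(3K)$ with conditional probability at least $3/4$. By (5.13), the expected lower bound is of order at least
$$\frac\mu{1+\mu}\Big(1\wedge\frac{1\vee\mu}K\Big)\gtrsim1\wedge\frac\mu K .$$

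Taking the largest of the three bounds proves (a), and the first two prove (b). If $n\delta\ge1$, only balanced sets were used, which proves the final assertion. ∎

## 6 Auxiliary lemmas

We keep the normalization of Section 5.

**Lemma 8.** *Let $b=A^\top\theta$ and $d=\theta_0-\beta_0$.*

*(a) We have $\mathcal E(\theta,\theta_0)\lesssim1\wedge(d^2+\|b-\beta\|^2+\|\theta\|^2)$.*

*(b) Suppose that $W$ is symmetric, $\Sigma_W=I_p$, and $\mathbb E|u^\top W|\ge\|u\|/4$ for all $u$. If $b_1\le0$, then $\mathcal E(\theta,\theta_0)\gtrsim1$. If $b_1=\beta_1$, then*
$$\mathcal E(\theta,\theta_0)\gtrsim1\wedge(d^2+\|b_{-1}\|^2+\|\theta\|^2).$$

*Proof.* Let $\psi(x)$ be the excess risk of the rule $1\{Z^\top\beta+\beta_0+x>0\}$. Let $\phi_k$ be the Gaussian density of $Z^\top\beta+\beta_0$ given $Y=k$. The Bayes threshold is zero, so $\pi_1\phi_1(x)=\pi_0\phi_0(x)e^{cx}$ for some $c>0$. Thus $\psi(0)=0$ and $\psi'(x)=\pi_0\phi_0(-x)(1-e^{-cx})$, which gives $\psi(x)\asymp1\wedge x^2$.

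The variable $\Xi=\Gamma^\top b_{-1}+W^\top\theta$ is independent of $(Z^{(1)},Y)$. If $b_1=\beta_1$, it follows that
$$\mathcal E(\theta,\theta_0)=\mathbb E\,\psi(d+\Xi)\asymp\mathbb E\big[1\wedge(d+\Xi)^2\big].$$

For (a), we may assume $|b_1-\beta_1|\le\beta_1/2$. Multiply $(\theta,\theta_0)$ by $\beta_1/b_1$, which differs from one by at most $2|b_1-\beta_1|/\beta_1$, and apply the last display.

For (b), suppose first that $b_1\le0$. The rule then predicts 1 at least as often under $Y=0$ as under $Y=1$. Its error is therefore at least $\pi_0\wedge\pi_1>R_z^*$.

Suppose next that $b_1=\beta_1$, and put $\nu^2=\mathbb E\Xi^2=\|b_{-1}\|^2+\|\theta\|^2$. Jensen's inequality gives $\mathbb E|\Xi|\ge(\|b_{-1}\|\vee\|\theta\|)/4\ge\nu/6$. By the Paley–Zygmund inequality and symmetry, $|d+\Xi|\ge|d|+\nu/12$ with probability at least $1/288$. ∎

The next lemma is a form of the classical embedding of $\ell_2^p$ into $\ell_q^m$ with $m\asymp p^{q/2}$ (Bennett et al., 1977).

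**Lemma 9.** *There is an absolute constant $C_0\ge1$ with the following property. For $q\ge2$, $p\ge p_0(q)$ and $m=\lceil C_0p^{q/2}\rceil$, some isotropic vector $W^0$, uniform on $2m$ points $\pm x_1,\dots,\pm x_m$, satisfies*
$$\|W^0\|^2\ge0.6p,\qquad \mathbb E|u^\top W^0|\ge\tfrac12,\qquad \big(\mathbb E|u^\top W^0|^q\big)^{1/q}\le12\sqrt q \tag{6.1}$$
*for all unit vectors $u$.*

*Proof.* Let $M$ be an $m\times p$ standard Gaussian matrix with rows $M_j$. For large $C_0$ and $p_0(q)$, each of the following events has probability at least $4/5$.

1. The spectrum of $\hat\Sigma=M^\top M/m$ lies in $[0.8,1.25]$, by the standard bounds on Gaussian singular values (Vershynin, 2012).
2. $\min_j\|M_j\|^2\ge0.75p$, by the chi-square tail bound and a union bound.
3. $\inf_{\|u\|=1}\|Mu\|_1/m\ge0.7$. By symmetrization and contraction, the largest deviation of $\|Mu\|_1/m$ from $\sqrt{2/\pi}$ has mean at most $4\sqrt{p/m}$.
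4. $\sup_{\|u\|=1}\|Mu\|_q\le10\sqrt q\,m^{1/q}$. By Chevet's inequality, this supremum has mean at most $\sqrt p+\sqrt q\,m^{1/q}\le2\sqrt q\,m^{1/q}$.

Fix a realization in all four events for which the vectors $\pm M_j$ are distinct, and set $x_j=\hat\Sigma^{-1/2}M_j$. ∎
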